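\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{On the Number of States Needed to Reject Measurement Disturbances in Distributed Least Squares Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many states are needed to remove persistent disturbances from the data of a distributed least squares solver. For $k$ sinusoids of unknown frequencies, identifier-based solvers spend $3k+1$ states per node. We prove that $3k+1$ is the least order of a real-analytic compensator. For smooth time-periodic compensators, and amplitudes and frequencies in a known compact set, the least order is exactly two for every $k$. The two-state compensator is globally contracting, converges at any prescribed exponential rate, and has a finite $L_p$ gain from unstructured perturbations. It also rejects disturbances from observable nonlinear generators of any dimension. With four states, a single compensator rejects every finite sum of sinusoids at a prescribed rate, with no prior information on their number, amplitudes or frequencies. The main tool is a scalar differential equation that evaluates a smooth function of arbitrarily many input derivatives exactly and in finite time.
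\end{abstract}

\section{Introduction}\label{sec:intro}

We study the linear algebraic equations
\begin{align}\label{eq:main}
z=Hy
\end{align}
with $y\in\R^m$, $z\in\R^N$ and $H\in\R^{N\times m}$. The rows are held by the nodes of a network, and each entry of $z$ is measured with a persistent additive disturbance. The standard way to recover the exact least squares solution is to run a model of the disturbance at each node, so the solver grows with the complexity of the disturbance. We ask whether this growth is necessary.

{\em Literature review}: Distributed solvers for exact data were developed in \cite{mou,shi,liu}, among many other works. Tang, Zhang, Li and Wang \cite{tang} considered measurements corrupted by a known number $k$ of sinusoids with unknown frequencies. Their solver adds a filter and an identifier to a primal-dual flow, at a cost of $3k+1$ states per node. To treat richer disturbances, they propose keeping more harmonics and raising the order of the filter.

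The same count appears in frequency estimation. Globally convergent designs go back to \cite{xia,obregon}. For biased signals, the estimator in \cite{hou} has order $5k+1$, and the one in \cite{pin} has order $3k+1$. Recent regulators also carry a model of the disturbance \cite{he}, or estimate $k$ online and resize a filter \cite{li}. Averaging over ever longer windows needs no model and can be very fast \cite{tong}. However, it uses an unbounded clock, removes only zero-mean disturbances, and has a speed that depends on the frequencies.

Necessity results are known as internal model principles \cite{francis}. The closest one to this paper is due to Sontag \cite{sontag}. He proved that a smooth input-affine system which adapts to a class of recurrent signals contains a generator of that class, assuming a uniform relative degree and conditions on certain vector fields. Minimal orders have also been obtained for local nonlinear regulation \cite{natarajan} and for linear time-invariant functional observers \cite{fernando}. These results do not bound the order of a general nonlinear solver for \eqref{eq:main}. To our knowledge, it was not known whether $3k+1$ is optimal in any general class, or whether the order must grow with $k$ at all.

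{\em Statement of contributions}: We show that the answer depends on whether the dynamics are real analytic or only smooth, where smooth means $C^\infty$.
\begin{enumerate}
\item Two states per node reject any compact, smoothly observable class of disturbances, at any prescribed exponential rate and with a global finite gain from unstructured perturbations (Theorem~\ref{thm:two}).
\item Four states per node reject all finite sums of sinusoids at a prescribed rate. No bound on $k$ or on any parameter is needed (Theorem~\ref{thm:four}).
\item Every analytic solver, even a centralized one, needs at least $m+3k$ states. No relative degree, affine structure or structural stability is assumed (Theorem~\ref{thm:analytic}).
\end{enumerate}
The least order of a compensator turns out to be exactly $2$ in the smooth class and exactly $3k+1$ in the analytic class (Theorem~\ref{thm:order}).

Several ideas are borrowed. Periodic gains are a classical way around limitations of time-invariant designs \cite{kabamba}. Reusing a fixed number of registers for a long computation is familiar from \cite{benor}, and Rubel's universal equation \cite{rubel} also exploits the freedom of smooth, nonanalytic functions. Our key lemma perturbs a Fourier basis in the manner of Paley and Wiener \cite{paley}, here nonlinearly. The four-state design searches through a countable list of candidates, as in universal adaptive control \cite{martensson}.

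{\em Organization}: Section~\ref{sec:form} states the problem and Section~\ref{sec:alg} constructs the solvers. Section~\ref{sec:sol} proves their convergence and the lower bounds. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The proofs of Lemmas~\ref{lem:nominal}--\ref{lem:register} are in the Appendix.

\section{Problem statement}\label{sec:form}

Let $H$ have full column rank, so that the least squares solution of \eqref{eq:main} is $y^*=(H^\top H)^{-1}H^\top z$. Node $i\in\{1,\dots,N\}$ knows the row $H_i$, communicates over a digraph $\mathcal G$ with weights $a_{ij}$, and measures
\begin{align}\label{eq:meas}
\tilde z_i(t)=z_i+\e_i(t)+w_i(t).
\end{align}
Here $\e_i$ is the disturbance to be rejected. The unstructured perturbation $w=(w_1,\dots,w_N)$ is zero unless stated otherwise.

For $k\ge1$, let $\mathcal P_k=\{(A,\omega)\in\R^{2k}: A_1,\dots,A_k>0,\ 0<\omega_1<\dots<\omega_k\}$. For $P\subset\mathcal P_k$, let $\mathcal S(P)$ be the class of signals
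\[
\e(t)=\sum_{j=1}^kA_j\sin(\omega_jt+\varphi_j),\qquad (A,\omega)\in P,
\]
with arbitrary phases. Let $\mathcal S_\infty=\{0\}\cup\bigcup_k\mathcal S(\mathcal P_k)$ be the class of all finite sums of sinusoids.

A {\em solver of order $n$} is a system
\begin{align}\label{eq:general}
\dot\xi=f(t,\xi,\tilde z),\qquad x=h(t,\xi)\in\R^m,
\end{align}
where $\xi$ ranges over a nonempty open set $\mathcal X\subset\R^n$, $\tilde z$ ranges over $\R^N$, and $f,h$ are $1$-periodic in $t$. Time-invariant systems are included. The solver is {\em smooth} or {\em analytic} if $f$ and $h$ are. It {\em rejects} the disturbance $(\e_1,\dots,\e_N)$ if, for all $z\in\R^N$ and $\xi(0)\in\mathcal X$, the state stays in a compact subset of $\mathcal X$ and $x(t)\to y^*$.

For a network, $\xi$ collects the states of all nodes and $x$ is the estimate of any one of them. A {\em compensator} is a solver for the scalar case $N=m=1$, $H=1$. It recovers a constant $z$ from $u=z+\e$. All our designs have $\mathcal X=\R^n$, while the lower bounds allow any $\mathcal X$.

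\begin{prob}
Given a class of disturbances, find the least order of a compensator that rejects all of them, and use such compensators to make the estimate of every node converge exponentially to $y^*$.
\end{prob}

Call a class $\mathcal E$ of smooth signals on $[0,\infty)$ {\em regular} if there are $d\ge1$, a compact set $\Theta\subset\R^d$, and smooth functions $F,G:\R^d\to\R$ such that, for all $\e\in\mathcal E$ and $t\ge0$,
\begin{align}\label{eq:regular}
\theta(t):=\big(\dot\e(t),\dots,\e^{(d)}(t)\big)\in\Theta,\qquad
\e(t)=F(\theta(t)),\qquad \e^{(d+1)}(t)=G(\theta(t)).
\end{align}

\begin{ass}\label{ass:graph}
The digraph $\mathcal G$ is strongly connected and weight-balanced.
\end{ass}

\begin{ass}\label{ass:regular}
Each $\e_i$ belongs to a regular class $\mathcal E_i$ known to node $i$.
\end{ass}

Condition \eqref{eq:regular} is a variant of the immersion assumption in \cite{byrnes}. It holds for the outputs of any smooth autonomous system on a compact invariant set, provided that the map from the state to $\theta$ is an embedding near that set. The generator may be nonlinear and the signals need not have zero mean. Lemma~\ref{lem:prony} shows that sums of sinusoids are covered. For them, Theorem~\ref{thm:four} removes Assumption~\ref{ass:regular} altogether.

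\section{Algorithm Design}\label{sec:alg}

We first recall a solver for accurate data, then build a scalar system that extracts $z_i$ in finite time, and finally combine the two. A desired rate $\lambda>0$ is fixed throughout.

\subsection{Distributed solver for accurate data}

Let $\hat z_i$ be the value that node $i$ uses in place of $z_i$. We take the primal-dual flow of \cite{tang}, with rescaled time:
\begin{align}\label{alg:nominal}
\begin{split}
\dot x_i&=-\gamma_1\big[H_i^\top(H_ix_i-\hat z_i)+(1+\gamma_2)x_{oi}+v_{oi}\big],\\
\dot v_i&=\gamma_1\gamma_2\,x_{oi},
\end{split}
\end{align}
where $x_i,v_i\in\R^m$, $x_{oi}=\sum_ja_{ij}(x_i-x_j)$ and $v_{oi}=\sum_ja_{ij}(v_i-v_j)$.

\begin{lem}\label{lem:nominal}
Under Assumption~\ref{ass:graph}, the gains $\gamma_1,\gamma_2>0$ can be chosen so that
\[
\|x_i(t)-y^*\|\le C_0e^{-2\lambda t}+C\int_0^te^{-2\lambda(t-s)}\|\hat z(s)-z\|\dd s .
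\]
Only $C_0$ depends on $z$ and the initial state. All states are bounded if $\hat z$ is bounded.
\end{lem}

We use these gains from now on.

\subsection{Exact identification with one state}

The next lemma is a form of Prony's method.

\begin{lem}\label{lem:prony}
If $P\subset\mathcal P_k$ is compact, then $\mathcal S(P)$ is regular with $d=4k$. Moreover, for fixed $t$, the parameters $(A,\omega,\varphi)$ of a signal in $\mathcal S(\mathcal P_k)$ are given locally by smooth functions of $\theta(t)\in\R^{4k}$.
\end{lem}

For a regular class, $z=u-F(\dot u,\dots,u^{(d)})$. Evaluating this formula seems to require storing $d$ numbers at once. The key fact of the paper is that one number is enough.

\begin{lem}\label{lem:register}
Let $\mathcal E$ be regular. There are smooth functions $\kappa(t)$ on $\R$ and $g(t,a)$ on $\R^2$, bounded together with all their derivatives and vanishing for $t\notin[0,\frac13]$, such that
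\begin{align}\label{eq:lip}
\int_0^{1/3}\sup_a|\partial_ag(t,a)|\dd t\le\tfrac12
\end{align}
and the following holds. For all $z\in\R$, $\e\in\mathcal E$ and $t_0\ge0$, the solution of
\begin{align}\label{eq:register}
\dot a=\kappa(t)u(t)+g(t,a),\qquad a(0)=0,
\end{align}
with $u(t)=z+\e(t_0+t)$ satisfies $a(\frac13)=z$.
\end{lem}

\begin{rem}
The proof assigns a short time window to each Fourier mode $\nu\in\Z^d$ of $F$. The windows accumulate at $t=0$, with high modes first. In each window, $\kappa$ makes $a$ close to a small multiple of $\nu\cdot\theta$. Then $g$ adds the corresponding Fourier term to $a$ itself. This term is so small that it barely affects the later windows. A fixed point argument corrects the coefficients so that all errors cancel exactly.
\end{rem}

\subsection{Distributed solvers with two or four additional states}

Extend $\kappa$ and $g$ periodically in $t$ with period $1$. Let $\beta_1,\beta_2\ge0$ be smooth and $1$-periodic, with unit integral over a period, and supported modulo $1$ in $(\frac13,\frac23)$ and $(\frac23,1)$ respectively. Put $\mu=2\lambda+2\ln3$. The {\em two-state compensator} is
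\begin{align}\label{alg:two}
\begin{split}
\dot a&=\kappa(t)u+g(t,a)-\beta_2(t)\hat z,\\
\dot{\hat z}&=\mu\beta_1(t)(a-\hat z).
\end{split}
\end{align}
Each period has three phases: compute $a$, move $\hat z$ towards $a$, and subtract $\hat z$ from $a$.

Let $u=z+\e$ with $\e\in\mathcal E$, and start from $(a,\hat z)=(0,z)$. By Lemma~\ref{lem:register}, $a$ reaches $z$ in the first phase. Nothing moves in the second phase, and $a$ returns to $0$ in the third. This repeats in every period. Hence \eqref{alg:two} has a bounded {\em exact solution} $(a^\circ(t),z)$, with $a^\circ=z$ on the support of $\beta_1$.

To treat all of $\mathcal S_\infty$, choose regular classes $\mathcal E^1,\mathcal E^2,\dots$ such that every $\e\in\mathcal S_\infty$ lies in infinitely many of them. Lemma~\ref{lem:prony} allows this: exhaust each $\mathcal P_k$ by countably many compact sets, add the class $\{0\}$, and list each class infinitely often. Put $\mathcal E^j=\mathcal E^1$ for $j\le0$, and let $(\kappa^j,g^j)$ be the periodic pair for $\mathcal E^j$. Take a smooth partition of unity $\{\chi_j\}_{j\in\Z}$ on $\R$, with $\chi_j$ supported in $(j-1,j+1)$ and equal to $1$ on $[j-\frac13,j+\frac13]$. Define
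\[
\kappa(t,\rho)=\sum_j\chi_j(\rho)\kappa^j(t),\qquad g(t,a,\rho)=\sum_j\chi_j(\rho)g^j(t,a).
\]
Let $\chi\ge0$ be smooth and vanish exactly on the intervals $J_j=[j-\frac14,j+\frac14]$, $j\in\Z$. Define a dead zone by $D(b,\rho)=b\,\varsigma(b^2-\rho)$, where $\varsigma:\R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. The {\em four-state compensator} is
\begin{align}\label{alg:four}
\begin{split}
\dot a&=\kappa(t,\rho)u+g(t,a,\rho)-\beta_2(t)\hat z,\\
\dot{\hat z}&=\mu\beta_1(t)(a-\hat z),\\
\dot b&=u-\hat z-\beta_1(t)D(b,\rho),\\
\dot\rho&=\beta_1(t)\eta(\rho)\big[\chi(\rho)+(a-\hat z)^2+D(b,\rho)^2\big].
\end{split}
\end{align}
The smooth function $\eta>0$ is chosen in the proof of Theorem~\ref{thm:four}. The state $\rho$ selects a candidate class, and $b$ tests whether $\hat z$ is the mean of $u$.

In the distributed solvers, node $i$ runs \eqref{alg:two} or \eqref{alg:four} with input $u=\tilde z_i$ and uses the output as $\hat z_i$ in \eqref{alg:nominal}. No further communication is needed.

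\begin{rem}
Both compensators become time-invariant if a clock on the circle $\R/\Z$ is counted as one more state. The lower bounds below give analytic solvers the same clock for free.
\end{rem}

\section{Solvability analysis}\label{sec:sol}

We prove convergence and robustness first, and then the lower bounds. The following estimate gives the contraction property.

\begin{lem}\label{lem:contract}
Let $\ell(t)$ vanish outside the first third of each period, and let the integral of $|\ell|$ over each period be at most $\frac12$. Then every solution $\zeta=(\zeta_1,\zeta_2)$ of
\[
\dot\zeta_1=\ell(t)\zeta_1-\beta_2(t)\zeta_2+\varpi(t),\qquad \dot\zeta_2=\mu\beta_1(t)(\zeta_1-\zeta_2)
\]
satisfies, for $t\ge t_0$ and a constant $C$ depending only on $\lambda$,
\[
\|\zeta(t)\|\le Ce^{-\lambda(t-t_0)}\|\zeta(t_0)\|+C\int_{t_0}^te^{-\lambda(t-s)}|\varpi(s)|\dd s.
\]
In particular, this holds for the difference of two solutions of \eqref{alg:two} with inputs $u,u'$, where $\varpi=\kappa\,(u-u')$.
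\end{lem}
\pb
Let $\varpi=0$ and $\vartheta=e^{-\mu/2}=e^{-\lambda}/3$. The first phase multiplies $\zeta_1$ by a number $K\in(0,2)$. Solving the other two phases gives the map over one period:
\[
\zeta_1^+=\vartheta^2(K\zeta_1-\zeta_2),\qquad \zeta_2^+=\vartheta^2\zeta_2+(1-\vartheta^2)K\zeta_1 .
\]
In the norm $\max\{|\zeta_1|,\vartheta|\zeta_2|\}$, this map has norm at most $3\vartheta=e^{-\lambda}$. Over part of a period, Gronwall's inequality bounds the transition matrix in terms of $\mu$. Variation of constants gives the estimate. The last statement follows from the mean value theorem and \eqref{eq:lip}.
\pe

\begin{thm}\label{thm:two}
Let Assumptions~\ref{ass:graph} and \ref{ass:regular} hold. For every $z\in\R^N$, every initial state and every locally integrable $w$, the solver \eqref{alg:nominal}, \eqref{alg:two} satisfies
\begin{align}\label{eq:iss}
\|x_i(t)-y^*\|\le C_0e^{-\lambda t}+C_1\int_0^te^{-\lambda(t-s)}\|w(s)\|\dd s .
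\end{align}
Both constants are independent of $w$, and $C_1$ is also independent of $z$, the disturbances and the initial state. Consequently,
\[
\|x_i-y^*\|_{L_p}\le \frac{C_1}{\lambda}\|w\|_{L_p}+C_0\|e^{-\lambda t}\|_{L_p},\qquad 1\le p\le\infty .
\]
All states are bounded if $w$ is bounded.
\end{thm}
\pb
Compare the compensator of node $i$ with its exact solution for the input $z_i+\e_i$. Lemma~\ref{lem:contract} gives
\[
\|(a_i-a_i^\circ,\ \hat z_i-z_i)(t)\|\le Ce^{-\lambda t}\|(a_i(0),\ \hat z_i(0)-z_i)\|+C\sup|\kappa_i|\int_0^te^{-\lambda(t-s)}|w_i(s)|\dd s .
\]
Insert this in Lemma~\ref{lem:nominal}. The convolution of $e^{-2\lambda t}$ and $e^{-\lambda t}$ is at most $e^{-\lambda t}/\lambda$, which gives \eqref{eq:iss}. The same estimates give boundedness, and Young's inequality gives the $L_p$ bound.
\pe

\begin{rem}
The $L_2$ bound in \cite[Theorem 2]{tang} is derived from an error system in which $w$ does not enter the filter or the identifier. In Theorem~\ref{thm:two}, $w$ enters wherever the measurement does, and it need not be small.
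\end{rem}

We now drop all prior knowledge of the sinusoids.

\begin{thm}\label{thm:four}
There is a smooth function $\eta>0$ such that the compensator \eqref{alg:four} rejects every $\e\in\mathcal S_\infty$, with $\hat z(t)-z=O(e^{-\lambda t})$. Hence, under Assumption~\ref{ass:graph}, for all $z\in\R^N$, all $\e_1,\dots,\e_N\in\mathcal S_\infty$ and all initial states, the solver \eqref{alg:nominal}, \eqref{alg:four} has bounded states and $x_i(t)-y^*=O(e^{-\lambda t})$.
\end{thm}
\pb
By Lemma~\ref{lem:nominal}, it suffices to prove the first claim. Let $u=z+\e$ and $E(t)=\int_0^t\e(s)\dd s$. Choose $R\ge1$ that bounds $|z|$, $\sup|u|$, $\sup|E|$ and the absolute values of the four initial states. Below, $C_j$ denotes constants that depend on $j\ge1$ but not on $\eta$, $R$ or the solution. Note that $\rho$ is nondecreasing.

{\em Step 1: bounds while $\rho\le j+1$.} In this range, $|\kappa u+g|\le C_jR$. Lemma~\ref{lem:contract} with $\ell=0$ and $\varpi=\kappa u+g$ gives $|a|+|\hat z|\le C_jR$. Moreover,
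\[
\dot b=-\beta_1b+(u-\hat z)+\beta_1(b-D),\qquad |b-D|\le\sqrt{j+2}.
\]
Since $\dot b=-\beta_1b$ is exponentially stable, also $|b|\le C_jR$.

{\em Step 2: $\rho$ is bounded.} Let $j\ge4R^2+1$ be such that $\e\in\mathcal E^j$. Then $\rho(0)<j-\frac14$. Suppose that $\rho(t_1)=j-\frac14$ and $\rho(t_2)=j+\frac14$. On $[t_1,t_2]$, the first two equations of \eqref{alg:four} form the compensator \eqref{alg:two} for $\mathcal E^j$. Its exact solution satisfies $|a^\circ|\le C_jR$. By Step 1 and Lemma~\ref{lem:contract},
\begin{align}\label{eq:plateau}
|a-a^\circ|+|\hat z-z|\le C_jRe^{-\lambda(t-t_1)},\qquad t\in[t_1,t_2].
\end{align}
Put $\bar b=b-E$, so that $\dot{\bar b}=z-\hat z-\beta_1D$. If $D\ne0$ at a time in $[t_1,t_2]$, then $b^2>\rho\ge4R^2$ and so $|E|\le|b|/2$. Thus $2\bar bD\ge bD\ge D^2$ on this interval, and
\[
\frac{\mathrm d}{\mathrm dt}\bar b^2\le2|\bar b|\,|\hat z-z|-\beta_1D^2 .
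\]
Integrate this inequality, and use \eqref{eq:plateau} and the fact that $a^\circ=z$ on the support of $\beta_1$. We obtain
\[
\int_{t_1}^{t_2}\beta_1\big[(a-\hat z)^2+D^2\big]\dd t\le K_jR^2,
\]
where $K_j>0$ does not depend on $\eta$, $R$ or the solution.

Now fix any smooth $\eta>0$ with $\eta\le1/(jK_j)$ on $J_j$ for all $j\ge1$. Since $\chi=0$ on $J_j$, we get $\frac12=\rho(t_2)-\rho(t_1)\le R^2/j<\frac14$, a contradiction. Hence $\rho$ never reaches $j+\frac14$. A suitable $j$ exists by the choice of the classes. By Step 1, the solution is bounded and defined for all $t\ge0$.

{\em Step 3: convergence.} Let $\rho_\infty=\lim\rho(t)$. By Dirichlet's simultaneous approximation theorem, there are integers $T_l\to\infty$ such that $u(T_l+\cdot)\to u$ uniformly. By the Arzel\`a--Ascoli theorem, a subsequence of the solutions shifted by $T_l$ converges locally uniformly. The limit is a bounded solution $(a^*,\hat z^*,b^*,\rho_\infty)$ of \eqref{alg:four} with the same input $u$. Its last component is constant, so
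\[
\chi(\rho_\infty)=0,\qquad\beta_1\,(a^*-\hat z^*)\equiv0,\qquad\beta_1D(b^*,\rho_\infty)\equiv0 .
\]
Thus $\hat z^*$ is constant and $\dot b^*=z-\hat z^*+\e$. As $b^*$ and $E$ are bounded, $\hat z^*=z$.

Finally, $\rho_\infty\in J_{j'}$ for some $j'\in\Z$, so $|\rho(t)-j'|\le\frac13$ for large $t$. From then on, $(a,\hat z)$ and $(a^*,z)$ solve the same system \eqref{alg:two}, with the pair $(\kappa^{j'},g^{j'})$ and the same input. Lemma~\ref{lem:contract} applies whether or not $\e\in\mathcal E^{j'}$, and gives $\hat z(t)-z=O(e^{-\lambda t})$.
\pe

The constant in Theorem~\ref{thm:four} depends on the disturbance. We claim no bound like \eqref{eq:iss} for \eqref{alg:four}, since a persistent $w$ may keep $\rho$ growing.

Next we show that analytic solvers cannot avoid a model of the disturbance.

\begin{thm}\label{thm:analytic}
Let $H_i\ne0$, let $P\subset\mathcal P_k$ have nonempty interior, and fix $\e_j\in\mathcal S_\infty$ for $j\ne i$. If an analytic solver of order $n$ rejects $(\e_1,\dots,\e_N)$ for every $\e_i\in\mathcal S(P)$, then $n\ge m+3k$.
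\end{thm}
\pb
The map $z\mapsto y^*$ is onto. By Sard's theorem, we can fix $z$ so that $y^*$ is a regular value of $h(t,\cdot)$ for every rational $t$.

{\em Step 1: exact solutions.} This limit argument is standard; see \cite[Lemma 3.1]{sontag}. Given $\e_i\in\mathcal S(P)$, take integers $T_l\to\infty$ with $\tilde z(T_l+\cdot)\to\tilde z$ uniformly, and take any solution $\xi$. Along a subsequence, $\xi(T_l)$ converges in $\mathcal X$. By periodicity and continuous dependence, the solution $\xi^*$ that starts from the limit satisfies $h(t,\xi^*(t))=y^*$ for all $t\ge0$.

{\em Step 2: a relation between state and input.} Write $u=\tilde z_i$ and substitute the other measurements into $f$. This gives an analytic function $f(t,\xi,u)$. We use iterated Lie derivatives, as in \cite{hermann}. Let $\mathcal L=\partial_t+f\cdot\partial_\xi$. Along any solution with a smooth input, a function $\Gamma(t,\xi,u)$ satisfies
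\begin{align}\label{eq:chain}
\frac{\mathrm d}{\mathrm dt}\Gamma=\mathcal L\Gamma+\dot u\,\partial_u\Gamma .
\end{align}
Let $\mathcal F$ be the smallest set of functions that contains the components of $\mathcal Lh$ and is closed under $\mathcal L$ and $\partial_u$. It is countable and does not depend on $\e_i$. We claim that some $\Gamma\in\mathcal F$ vanishes identically along $(t,\xi^*(t),u(t))$, while $\partial_u\Gamma$ does not.

Suppose otherwise. Then the members of $\mathcal F$ that vanish along this curve form a set closed under $\partial_u$, and by \eqref{eq:chain} also under $\mathcal L$. This set contains the components of $\mathcal Lh$, so it is all of $\mathcal F$. By analyticity in $u$, every $\Gamma\in\mathcal F$ vanishes at $(0,\xi^*(0),c)$ for all $c\in\R$.

Now start from $\xi^*(0)$ with the input $u+1$. By \eqref{eq:chain}, each time derivative of each output component is a linear combination of members of $\mathcal F$, with coefficients that depend on derivatives of the input. All these derivatives vanish at $t=0$. The output is analytic in $t$, so it equals $y^*$ for all time. But it must converge to $y^*+(H^\top H)^{-1}H_i^\top\ne y^*$. This proves the claim.

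{\em Step 3: counting dimensions.} Choose a rational $t_1>0$ at which $\partial_u\Gamma\ne0$ along the curve. Near $t_1$, the pair $(\xi^*,u)$ solves
\begin{align}\label{eq:im}
\dot\xi=f(t,\xi,u),\qquad\dot u=-\mathcal L\Gamma/\partial_u\Gamma .
\end{align}
At time $t_1$, it lies in the set
\[
\mathcal M=\{(\xi,u): h(t_1,\xi)=y^*,\ \Gamma(t_1,\xi,u)=0,\ \partial_u\Gamma(t_1,\xi,u)\ne0\},
\]
which is a manifold of dimension $n-m$. System \eqref{eq:im} has no input. Hence $(\dot u,\dots,u^{(4k)})(t_1)$ lies in the image of $\mathcal M$ under a smooth map that depends only on $(\Gamma,t_1)$. By Lemma~\ref{lem:prony}, the parameters of $\e_i$ are locally smooth functions of this vector.

There are countably many pairs $(\Gamma,t_1)$. So the parameter set $P\times(\R/2\pi\Z)^k$ is covered by countably many smooth images of $(n-m)$-dimensional manifolds. This set has positive $3k$-dimensional measure, and therefore $n-m\ge3k$.
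\pe

\begin{thm}\label{thm:order}
Let $k\ge1$ and let $P\subset\mathcal P_k$ be compact with nonempty interior. The least order of a compensator that rejects every disturbance in $\mathcal S(P)$ is
\[
2\quad\text{in the smooth class},\qquad 3k+1\quad\text{in the analytic class}.
\]
The whole class $\mathcal S_\infty$ is rejected by a smooth compensator of order $4$, and by no analytic compensator of any order.
\end{thm}
\pb
In view of Lemma~\ref{lem:prony} and Theorems~\ref{thm:two}--\ref{thm:analytic}, two facts remain to be shown.

{\em Order $3k+1$ is attained by an analytic system.} We use a standard gradient identifier, in the style of \cite{xia,sastry}. Let $\Lambda$ be a monic Hurwitz polynomial of degree $2k$, and filter the input by $\Lambda(\frac{\mathrm d}{\mathrm dt})\psi=u$. Define
\[
\Phi=\big(1/\Lambda(0),\,-\ddot\psi,\,-\psi^{(4)},\dots,-\psi^{(2k)}\big)^\top,\qquad
\dot{\hat\alpha}=\Phi\,(\psi-\Phi^\top\hat\alpha),
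\]
and take the first entry of $\hat\alpha\in\R^{k+1}$ as the output. This is a polynomial system of order $3k+1$.

Write $\prod_j(1+s^2/\omega_j^2)=1+\sum_j\alpha_js^{2j}$ and $\alpha=(z,\alpha_1,\dots,\alpha_k)^\top$. Then $\psi-\Phi^\top\alpha$ decays exponentially. Up to an exponentially decaying term, the entries of $\Phi$ are trigonometric polynomials, and they are linearly independent by a Vandermonde argument in the $\omega_j^2$. So $\Phi$ is bounded and persistently exciting. For such $\Phi$, the system $\dot\zeta=-\Phi\Phi^\top\zeta$ is exponentially stable \cite[Theorem 2.5.1]{sastry}. Hence $\hat\alpha\to\alpha$ from every initial state.

{\em No smooth compensator has order $1$.} Suppose that one does. Choose a regular value $z$ of $h$ on $(\R/\Z)\times\mathcal X$. Choose $(A,\omega)$ in the interior of $P$, with $2\pi,\omega_1,\dots,\omega_k$ rationally independent. Step 1 of the previous proof does not use analyticity, and gives a solution $\xi^*$ with constant output $z$.

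The curve $(t\bmod1,\xi^*(t))$ moves with speed at least $1$ in a compact part of the embedded one-dimensional manifold $h^{-1}(z)$. It must therefore run repeatedly around a circle. Since its first coordinate is time, $\xi^*$ is periodic with an integer period $T$. Thus
\[
f\big(t,\xi^*(t),u(t+lT)\big)=\dot\xi^*(t),\qquad l=0,1,2,\dots
\]
By Kronecker's theorem, the values $u(t+lT)$ are dense in $I=[z-\sum_jA_j,\,z+\sum_jA_j]$. So $\xi^*$ is a solution for every input with values in $I$. One such input has slightly smaller amplitudes, still admissible, and a constant part $z'\ne z$. For this input the output stays at $z$, a contradiction. Order $0$ is clearly impossible as well.
\pe

\begin{rem}
There is no conflict with \cite{sontag}. In \eqref{alg:two}, the input acts only while the output is frozen, so there is no relative degree. Theorems~\ref{thm:two} and \ref{thm:analytic} show that, for a bound on the order, this hypothesis can be dropped for analytic systems but not for smooth ones, even globally contracting ones.
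\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:analytic} also applies to analytic systems that estimate the frequencies of an unbiased signal $u\in\mathcal S(P)$. In Step 2, replace $u+1$ by an admissible signal with other frequencies. In Step 3, omit the equation $h=y^*$. The result is $n\ge3k$, which matches the order reported for unbiased signals in \cite{pin}.
\end{rem}

\section{Example}\label{sec:ex}

We check Assumption~\ref{ass:regular} for a disturbance that averaging cannot remove. Let
\[
\e_i(t)=A+A\sin(\omega t+\varphi),
\]
which is the square of a sinusoid, with $A$ and $\omega$ unknown in compact subintervals of $(0,\infty)$. For $\theta=(\dot\e_i,\dots,\e_i^{(4)})$, direct calculation gives
\[
\Delta:=\theta_2^2-\theta_1\theta_3=A^2\omega^4,\qquad
\Omega:=(\theta_3^2-\theta_2\theta_4)/\Delta=\omega^2 .
\]
Hence \eqref{eq:regular} holds with $F=(\sqrt\Delta-\theta_2)/\Omega$ and $G=-\Omega\theta_3$, after a cutoff outside a neighborhood of $\Theta$. The time average of the measurement is $z_i+A$. Nevertheless, the solver of Theorem~\ref{thm:two} converges to $y^*$ with two additional states per node.

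If each node is instead disturbed by $50$ sinusoids, an analytic compensator needs $151$ states. The compensator \eqref{alg:two} still has two. The compensator \eqref{alg:four} has four and need not know that there are $50$.

These are statements about order, and we report no simulation. The coefficients of $g$ come from a fixed point theorem, and the gains given by the proof can be very large. The construction does tolerate truncation. Keeping $Q$ windows in Lemma~\ref{lem:register} changes $\kappa$ and $g$ by $O(Q^{-l})$ for every $l$. By Lemma~\ref{lem:contract}, the asymptotic error of \eqref{alg:two} is then of the same order.

\section{Conclusion}\label{sec:con}

We have found the least order needed to reject $k$ unknown sinusoids with parameters in a compact set: it is $3k+1$ for analytic compensators and $2$ for smooth periodic ones. Four states suffice when nothing is known about the sinusoids. Three questions remain open: whether four is optimal, whether the analytic lower bound for a network grows with the total number of sinusoids over all nodes, and how the noise gain in \eqref{eq:iss} trades off against the order.

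\appendix

\subsection{Graph notation and proof of Lemma~\ref{lem:nominal}}

The weight $a_{ij}\ge0$ is positive when node $i$ receives from node $j$. The Laplacian is defined by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, and weight balance means $\mathbf 1^\top L=0$. Let $\mathbf L=L\otimes I_m$ and $\Pi=(I_N-\mathbf 1\mathbf 1^\top/N)\otimes I_m$. Under Assumption~\ref{ass:graph}, we have $\mathbf L=\Pi\mathbf L\Pi$ and $x^\top\mathbf Lx\ge\lambda_2\|\Pi x\|^2$ for some $\lambda_2>0$. In particular, $\mathbf L$ and $\Pi$ have the same range.

Let $\check H=\operatorname{blkdiag}(H_1,\dots,H_N)$ and $W=\check H^\top\check H$. Since $H$ has full column rank, $x^\top(W+\mathbf L)x\ge q_0\|x\|^2$ for some $q_0>0$. Put $x^*=\mathbf 1\otimes y^*$. By the normal equations, there is $v^*$ with $\check H^\top(\check Hx^*-z)+\mathbf Lv^*=0$.

Let $\bar x=x-x^*$ and $p=\Pi(\bar x+v-v^*)$. For $\gamma_1=1$ and $\hat z=z$,
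\[
\dot{\bar x}=-(W+\mathbf L)\bar x-(\gamma_2-1)\mathbf L\bar x-\mathbf Lp,\qquad
\dot p=-\Pi W\bar x-\mathbf Lp .
\]
Take $c=2\|W\|^2/(q_0\lambda_2)$, $\gamma_2=1+c\|\mathbf L\|^2/\lambda_2^2$ and $V=\frac12(c\|\bar x\|^2+\|p\|^2)$. Young's inequality gives
\begin{align*}
\dot V&\le-cq_0\|\bar x\|^2-c(\gamma_2-1)\lambda_2\|\Pi\bar x\|^2-\lambda_2\|p\|^2
+\big(c\|\mathbf L\|\|\Pi\bar x\|+\|W\|\|\bar x\|\big)\|p\|\\
&\le-\tfrac12cq_0\|\bar x\|^2-\tfrac12\lambda_2\|p\|^2 .
\end{align*}
So this linear system is exponentially stable. The gain $\gamma_1$ rescales time, and a large $\gamma_1$ gives the rate $2\lambda$. The error $\hat z-z$ enters linearly, so variation of constants proves the estimate. Since $\sum_iv_i$ is constant, $v$ is bounded whenever $(\bar x,p)$ is. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:prony}}

Write $\dot\e(t)=\sum_{l=1}^{2k}c_le^{s_lt}$, where the $s_l$ are the distinct numbers $\pm\ii\omega_j$ and all $c_l\ne0$. The Hankel matrix $[\e^{(1+j+l)}(t)]_{j,l=0}^{2k-1}$ equals $V\operatorname{diag}(c_le^{s_lt})V^\top$ with $V$ a Vandermonde matrix, so it is invertible. Let $\prod_j(s^2+\omega_j^2)=s^{2k}+\sum_{l<2k}\alpha_ls^l$. The equations
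\[
\sum_{l=0}^{2k-1}\alpha_l\,\e^{(1+j+l)}=-\e^{(1+j+2k)},\qquad 0\le j<2k,
\]
express the $\alpha_l$ as rational functions of $\theta\in\R^{4k}$, smooth near every value that $\theta$ can take. Since $\alpha_0\ne0$,
\[
\e=-\frac1{\alpha_0}\Big(\e^{(2k)}+\sum_{l=1}^{2k-1}\alpha_l\e^{(l)}\Big),\qquad
\e^{(4k+1)}=-\sum_{l=0}^{2k-1}\alpha_l\e^{(2k+1+l)} .
\]
For compact $P$, the values of $\theta$ form a compact set, and a cutoff gives $F$ and $G$.

The roots $s_l$ are simple, so locally they depend smoothly on the $\alpha_l$. The $c_l$ are then found from a Vandermonde system. They are nonzero, so their moduli and arguments are locally smooth too. This proves the second claim. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:register}}

{\em Step 0: normalization.} Rescaling $u$ and $a$ by positive constants preserves the form of \eqref{eq:register} and the bound \eqref{eq:lip}. We may therefore assume $\Theta\subset(-1,1)^d$, and it suffices to obtain $a(\frac13)=\gamma z$ for a fixed $\gamma>0$. After a cutoff, $F$ and $G$ have compact support in $(-2,2)^d$.

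The equation $\dot\theta=(\theta_2,\dots,\theta_d,G(\theta))$ has a smooth global flow. By Taylor's formula with integral remainder, every input in the lemma has the form
\begin{align}\label{eq:taylor}
u(t)=u_0+\sum_{l=1}^d\theta_l\frac{t^l}{l!}+t^{d+1}r(\theta,t),
\end{align}
where $\theta\in\Theta$, $z=u_0-F(\theta)$, and $r$ is one fixed smooth function. Multiply $r$ by a cutoff in $\theta$ that equals $1$ on $\Theta$ and is supported in $(-2,2)^d$. Then extend $F$ and $r$ to be $2\pi$-periodic in each $\theta_l$. We will achieve
\begin{align}\label{eq:goal}
a(\tfrac13)=\gamma\,(u_0-F(\theta))
\end{align}
for all inputs \eqref{eq:taylor} with $(u_0,\theta)\in\R^{1+d}$.

{\em Step 1: weights and norms.} Hats now denote Fourier coefficients in $\theta$. By smoothness,
\[
M_\nu=\max\Big\{|\hat F(\nu)|,\ \sup_{0\le t\le1}|\hat r(\nu,t)|\Big\},\qquad\nu\in\Z^d,
\]
decays faster than any power of $|\nu|$. Choose $R_1\ge1$ and $R_{j+1}\ge4R_j$ such that $M_\nu\le(1+|\nu|)^{-j-d-1}$ for $|\nu|\ge R_j$. For $s\ge0$, set
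\[
\phi_j(s)=\ln\big(1+\sqrt{s/R_j}\big),\qquad\phi(s)=\sum_{j\ge1}\phi_j(s).
\]
For $R_j\le s\le R_{j+1}$ we have $e^{\phi(s)}\le e^2(1+s)^j$. Hence
\[
B:=1+\sum_\nu M_\nu e^{\phi(|\nu|)}<\infty .
\]
The function $\phi$ is increasing and concave, with $\phi(0)=0$. Also $s\phi'(s)\le\phi(s)/2$, because $x/(1+x)\le\ln(1+x)$. It follows that
\begin{align}\label{eq:tame}
\phi(s+s')\le\phi(s')+\tfrac12\phi(s),\qquad0\le s\le s'.
\end{align}

For $s\ge0$ and a periodic function $\psi$, define
\[
\|\psi\|_s=\sum_\nu|\hat\psi(\nu)|\,e^{\phi(s+|\nu|)-\phi(s)} .
\]
By concavity, this norm is nonincreasing in $s$, and $\phi(s+\cdot)-\phi(s)$ is subadditive. So the norm is submultiplicative, and
\[
\|e^{\ii\psi}\|_s\le e^{\|\psi\|_s},\qquad\|e^{\ii\psi}-1\|_s\le e^{\|\psi\|_s}-1,\qquad\|\re\psi\|_s\le\|\psi\|_s .
\]
For $s\le|\nu|$, the definition and \eqref{eq:tame} give
\begin{align}\label{eq:shift}
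\|e^{\ii\nu\cdot\theta}\psi\|_s\le e^{\phi(s+|\nu|)-\phi(s)}\|\psi\|_{|\nu|}\le e^{\phi(|\nu|)-\phi(s)/2}\|\psi\|_{|\nu|}.
\end{align}

Enumerate $\Z^d$ as $\nu_1=0,\nu_2,\dots$ so that $n_q=|\nu_q|$ is nondecreasing. Then $n_q<q\le(2n_q+1)^d$. Define the scales
\[
\sigma_0=1,\qquad\sigma_q=\exp\Big(-\sum_{j\ge1}\frac{\phi_j(n_q)}{2j}\Big),\quad q\ge1 .
\]
They are nonincreasing, and for every fixed $l$,
\begin{align}\label{eq:scales}
\sigma_q\ge e^{-\phi(n_q)/2},\qquad\sigma_q=O(q^{-l}),\qquad e^{-\phi(n_q)}\sigma_q^{-l}=O(q^{-l}).
\end{align}
The first bound is immediate. For the other two, note that $\phi_j(s)/\ln s\to\frac12$ as $s\to\infty$. The series $\sum_j\frac1{2j}$ and $\sum_j(1-\frac l{2j})$ diverge to $+\infty$ and have finitely many negative terms. So both $\sum_j\frac1{2j}\phi_j(s)$ and $\sum_j(1-\frac l{2j})\phi_j(s)$ grow faster than any multiple of $\ln s$.

{\em Step 2: the gain $\kappa$.} Put $\gamma=1/(40B)$, so that $\|\gamma F\|_0\le\frac1{40}$. For $\delta\in(0,\frac13]$ and $q\ge0$, let
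\[
t_q=\delta(q+1)^{-d-3},\qquad I_q=[t_{q+1},t_q].
\]
The windows $I_q$ are traversed in order of decreasing $q$. The half-length $\ell_q$ of $I_q$ satisfies $\ell_q\ge C^{-1}\delta(q+1)^{-d-4}$. In this step, $C$ depends only on $d$. Define vectors in $\R^{1+d}$ by
\[
b_0=(\gamma,0),\qquad b_q=(0,\ \sigma_q\nu_q-\sigma_{q+1}\nu_{q+1}),\quad q\ge1 .
\]
Then $|b_q|\le2(q+1)\sigma_q$. There is a smooth $\kappa_q$, supported inside the left half of $I_q$, such that
\[
\Big(\int\kappa_q(t)\frac{t^l}{l!}\dd t\Big)_{l=0}^d=b_q,\qquad
\sup|\kappa_q^{(l)}|\le C_l|b_q|\,\ell_q^{-d-1-l}\quad(l\ge0).
\]
Indeed, take $d+1$ functions in $C_c^\infty(0,1)$ that are dual to $1,s,\dots,s^d$, and rescale them to the half-window. A linear combination of them has any prescribed moments about $t_{q+1}$. These moments are obtained from the moments about $0$ by a matrix bounded in terms of $d$.

For the input \eqref{eq:taylor}, we have
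\[
\int\kappa_qu\dd t=b_q\cdot(u_0,\theta)+r_q(\theta),\qquad r_q(\theta)=\int\kappa_q(t)\,t^{d+1}r(\theta,t)\dd t,
\]
and
\[
\|r_q\|_0\le CB|b_q|\,\ell_q^{-d}\,t_q^{d+1}\le CB\delta\,\sigma_q(q+1)^{-2}.
\]
Fix $\delta$ so small that
\begin{align}\label{eq:rem}
\sum_{p\ge q}\|r_p\|_0\le\frac{\sigma_q}{40}\qquad\text{for all }q\ge0 .
\end{align}
By \eqref{eq:scales}, the series $\kappa=\sum_q\kappa_q$ converges uniformly with all its derivatives.

{\em Step 3: a family of drifts $g$.} Consider the set of complex sequences
\[
\mathcal C=\Big\{c=(c_q)_{q\ge1}:\ \sum_q|c_q|e^{\phi(n_q)}\le\tfrac1{10}\Big\}.
\]
It is convex and compact in $\ell^1$. On $\mathcal C$, convergence in $\ell^1$ is the same as coordinatewise convergence, and finitely supported sequences are dense. By \eqref{eq:scales}, $\sum_q|c_q|/\sigma_q\le\frac1{10}$ on $\mathcal C$.

For $q\ge1$, we construct a drift $g_q$ whose flow over the right half of $I_q$ is exactly the map
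\begin{align}\label{eq:kick}
a\mapsto a+\re\big(c_qe^{\ii a/\sigma_q}\big).
\end{align}
For $\alpha\in\R$ and complex $\zeta$ with $|\zeta|\le\frac1{10}$, let $K(\alpha,\zeta)$ be the unique real solution of $K+\re(\zeta e^{\ii K})=\alpha$. Then $|\partial_\alpha K|\le\frac{10}9$. The function $e^{\ii K}$ is smooth and $2\pi$-periodic in $\alpha$, so each of its derivatives is bounded. Let $\tau_q(t)$ be a rescaled copy of a fixed smooth monotone step, rising from $0$ to $1$ inside the right half of $I_q$. Set
\[
g_q(t,a)=\dot\tau_q(t)\,\re\Big(c_q\exp\big[\ii K\big(a/\sigma_q,\ \tau_q(t)c_q/\sigma_q\big)\big]\Big).
\]
The solutions of $\dot a=g_q(t,a)$ are $a(t)=a_0+\tau_q(t)\re(c_qe^{\ii a_0/\sigma_q})$, which gives \eqref{eq:kick}.

The derivatives of $g_q$ of order at most $l$ are bounded by $C_l\,e^{-\phi(n_q)}\sigma_q^{-l}\ell_q^{-l-1}$. By \eqref{eq:scales}, this decays faster than any power of $q$. So $g^c=\sum_qg_q$ converges uniformly with all its derivatives, uniformly in $c\in\mathcal C$. In particular, $g^c$ is smooth, including at $t=0$, and depends continuously on $c$ in the supremum norm. Moreover,
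\[
\int\sup_a|\partial_ag^c|\dd t\le\tfrac{10}9\sum_q|c_q|/\sigma_q\le\tfrac19,
\]
so \eqref{eq:lip} holds. It remains to choose $c$.

{\em Step 4: the terminal value.} Solve \eqref{eq:register} with $g=g^c$ and the input \eqref{eq:taylor}. Define the real error $E_c$ by
\begin{align}\label{eq:terminal}
a(\tfrac13)=\gamma u_0+\sum_{q\ge1}\re\big(c_qe^{\ii\nu_q\cdot\theta}\big)+E_c .
\end{align}
We claim that $E_c$ is a periodic function of $\theta$ alone, and that
\begin{align}\label{eq:E}
\|E_c\|_0\le\tfrac1{20}.
\end{align}

First let $c$ have finite support. For $q\ge1$, write the value of $a$ at the midpoint of $I_q$ as $\sigma_q(\nu_q\cdot\theta+\psi_q)$. By that time, the gains $\kappa_p$ with $p\ge q$ and the maps \eqref{eq:kick} with index $p>q$ have acted. The sum $\sum_{p\ge q}b_p$ telescopes to $(0,\sigma_q\nu_q)$. Therefore
\[
\sigma_q\psi_q=\sum_{p\ge q}r_p+\sum_{p>q}\re\big(c_pe^{\ii\nu_p\cdot\theta}e^{\ii\psi_p}\big).
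\]
We use downward induction on $q$, starting beyond the support of $c$. It shows that each $\psi_q$ is a periodic function of $\theta$ alone, with $\|\psi_q\|_{n_q}\le\frac15$. Indeed, $n_p\ge n_q$ for $p>q$, so \eqref{eq:shift}, \eqref{eq:scales} and \eqref{eq:rem} give
\[
\|\psi_q\|_{n_q}\le\frac1{40}+\frac{e^{-\phi(n_q)/2}}{\sigma_q}\sum_{p>q}|c_p|e^{\phi(n_p)}e^{1/5}
\le\frac1{40}+\frac{e^{1/5}}{10}<\frac15 .
\]
Now add the increments over all windows. Since $\nu_1=0$, we have $\sum_{q\ge0}b_q=(\gamma,0)$, and hence
\[
E_c=\sum_{q\ge0}r_q+\sum_{q\ge1}\re\big(c_qe^{\ii\nu_q\cdot\theta}(e^{\ii\psi_q}-1)\big).
\]
By \eqref{eq:shift} with $s=0$, we obtain $\|E_c\|_0\le\frac1{40}+\frac1{10}(e^{1/5}-1)<\frac1{20}$.

For general $c$, Gronwall's inequality and Step 3 show that $E_c$ depends continuously on $c\in\mathcal C$, uniformly in $(u_0,\theta)$. So $E_c$ is again a periodic function of $\theta$ alone, and each of its Fourier coefficients is continuous in $c$. Density and Fatou's lemma extend \eqref{eq:E} to all of $\mathcal C$.

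{\em Step 5: the fixed point.} Define
\[
\mathcal T(c)_q=-\gamma\hat F(\nu_q)-\widehat{E_c}(\nu_q).
\]
Since $\|\gamma F+E_c\|_0\le\frac1{40}+\frac1{20}<\frac1{10}$, the map $\mathcal T$ sends $\mathcal C$ into itself. It is continuous because each coordinate is. By Schauder's theorem, a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. At a fixed point $c$ of $\mathcal T$, the series in \eqref{eq:terminal} is the real part of the Fourier series of the real function $-\gamma F-E_c$. Thus \eqref{eq:terminal} reduces to \eqref{eq:goal}. \hfill$\blacksquare$

\end{document}
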